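\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tr}{\operatorname{tr}}

\title{Communication Lower Bounds and Optimal 2D Algorithms for Multiplication by an Encoded Symmetric Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the parallel multiplication of a symmetric $n_1\times n_1$ matrix by a tall and skinny $n_1\times n_2$ matrix (SYMM) on $P$ processors, where $P\to\infty$ and $n_2+\log P=o(n_1/\sqrt P)$.
The best known algorithms send $2n_1n_2/\sqrt P$ words per processor to leading order.
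We reduce this cost by a factor of $\sqrt3$, with the same leading-order storage and arithmetic, by keeping the symmetric matrix in a nonlinear encoding.
The encoding is computed once, given a bound on the norm of the matrix, and its cost is not charged to the multiplication.
We prove that the new constant $2/\sqrt3$ is optimal among all algorithms that exchange smooth real-valued messages and start from one evenly distributed, smoothly encoded copy of the matrix.
For a nonsymmetric matrix the optimal constant is $1$, half that of the standard algorithm.
If the encoding must be linear, the optimal constant is $2$ in both cases.
The symmetric lower bound rests on a reciprocity property that symmetry imposes on every such algorithm.
The optimal algorithms factor the matrix along the parallel classes of an affine plane, so that one processor's output is the next processor's input.
\end{abstract}

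\section{Introduction}
\label{sec:intro}

Krylov methods, subspace iteration and many other algorithms multiply one large matrix by a long sequence of vectors or narrow blocks of vectors.
On a parallel machine the large matrix $A$ stays in place, and the communication consists of moving the narrow input $B$ and the product $AB$.
This is the 2D regime of matrix multiplication.
When $A$ is $n_1\times n_1$ and $B$ is $n_1\times n_2$, the standard algorithm sends about $2n_1n_2/\sqrt P$ words from each of $P$ processors.
For symmetric $A$ the computation is called SYMM, and triangle block distributions attain the same cost while storing only half of the matrix \cite{Agullo23,AlDaas25}.
Al~Daas et al.~\cite{AlDaas25} give a matching lower bound for algorithms that execute the usual three nested loops.
We ask whether this cost belongs to the multiplication itself or only to the three loops.
We show that it can be reduced, and we determine by exactly how much.

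Our model keeps one assumption of \cite{AlDaas25}: the machine starts with a single, evenly distributed copy of $A$.
For symmetric $A$ this means $n_1(n_1+1)/2$ numbers in total.
These numbers need not be the entries of $A$; they may be any smooth system of coordinates for it, which we call an encoding.
A processor may send any smooth function of the data it holds.
The model therefore includes non-atomic algorithms, Strassen-like algorithms and coded messages.
We count the communication of a multiplication that starts with the encoding already in place.

In Section~\ref{sec:lb} we prove lower bounds in this model.
There is no iteration space to which a geometric inequality could be applied.
Instead we use the fact that the computed map remains symmetric when each processor's stored numbers are perturbed separately.
We deduce that the influence of one processor on another is mirrored by an influence in the opposite direction.
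Since influence only travels forward in time, this restricts the matrices that a processor's numbers can represent.
A dimension count then gives the constant $2/\sqrt3$.

Our algorithms start from an observation about triangle blocks.
In the standard algorithm, a transmitted word is either an input of a local product or an output of one, but never both.
A triangle block has the same row and column indices, so its output can overwrite its input and be passed directly to the next processor.
Doing so creates unwanted products of blocks.
In Section~\ref{sec:factor} we show that they can all be cancelled in advance by changing the stored numbers.
In Section~\ref{sec:alg} this halves the communication for a nonsymmetric matrix.
For a symmetric matrix, a forward pass applies an off-diagonal block and a backward pass applies its transpose.
A diagonal block is applied within the same messages, which gives the factor $\sqrt3$.

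Table~\ref{tab:results} summarizes the results, which are stated precisely in Theorem~\ref{thm:main}.
Computing the encoding to accuracy $\eta$ takes $O(n_1^3\log(1/\eta))$ operations and requires an upper bound on $\|A\|_F$.
Like a factorization for solving linear systems, it is intended for a matrix that will be used many times.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & Known 2D algorithms & Optimum, linear encodings & Optimum, all encodings\\
 & \cite{AlDaas22,Agullo23,AlDaas25} & (this paper) & (this paper)\\ \hline
Symmetric $A$ & $2$ & $2$ & $2/\sqrt3$\\ \hline
Nonsymmetric $A$ & $2$ & $2$ & $1$\\ \hline
\end{tabular}
\caption{The constant $\mu$ in the cost $(\mu+o(1))\,n_1n_2/\sqrt P$, in words sent per processor, for smooth algorithms with one evenly distributed copy of $A$, when $P\to\infty$ and $n_2+\log P=o(n_1/\sqrt P)$. The first row uses half the storage of the second.}
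\label{tab:results}
\end{table}

\section{Related Work}

Hong and Kung~\cite{HK81} introduced communication lower bounds for matrix multiplication, and Irony et al.~\cite{ITT04} derived parallel bounds from the Loomis--Whitney inequality.
Demmel et al.~\cite{DE13} identified the 1D, 2D and 3D regimes for rectangular matrices, and Al~Daas et al.~\cite{AlDaas22} found the constants.
Beaumont et al.~\cite{BELV22} introduced triangle blocks for symmetric kernels, and Agullo et al.~\cite{Agullo23} applied them to parallel SYMM.
The closest work to ours is \cite{AlDaas25}, from which we take the partition by lines of an affine plane.
The lower bounds in these works concern algorithms that form the classical scalar products.
Our algorithms do not form those products, so there is no conflict.
Solomonik et al.~\cite{SDH21} give bounds for several specified bilinear algorithms for symmetric contractions, including nonclassical ones.

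The model of smooth real-valued messages, and the use of derivatives and level sets to analyze it, are due to Abelson~\cite{Abelson80}; see also Luo and Tsitsiklis~\cite{LT93}.
We also use a standard property of maps of maximal rank, familiar from the work of Flanders~\cite{Flanders62}.
Our reciprocity lemma is inspired by the fact that symmetric noncommutative rational functions have symmetric minimal realizations~\cite{HMV06}, although we do not use that theory.

Writing a matrix as a product of small in-place transformations is an old idea.
Reck et al.~\cite{Reck94} factor a unitary matrix into $2\times2$ unitaries, and Arends et al.~\cite{Arends23} factor it into about $n_1^2/b^2$ unitaries of size $b\times b$ for use in optical devices.
The latter is the closest precedent we know for our nonsymmetric algorithm.
Products of block diagonal matrices also serve as compressed families of matrices~\cite{Monarch22}.
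We need a factorization of an arbitrary matrix that has no redundant parameters and preserves symmetry.
Our backward pass is reverse-mode differentiation~\cite{BS83} of a quadratic form.

\section{Preliminaries}

\subsection{Parallel Computation Model}

The matrix $A$ ranges over either the symmetric or all real $n_1\times n_1$ matrices.
Let $D$ be the dimension of this space, so $D=n_1(n_1+1)/2$ or $D=n_1^2$.

\begin{definition}
An \emph{encoding with local storage $M$} is a diffeomorphism from a nonempty open set of matrices onto an open subset of $\Real^{M_1}\times\dots\times\Real^{M_P}$, where $\sum_pM_p=D$ and $M_p\le M$.
Processor $p$ stores the component $\theta_p$, and we write $A(\theta)$ for the inverse map.
The encoding is \emph{linear} if $A(\theta)$ is an affine function of $\theta$.
It is \emph{balanced} if $M=(1+o(1))D/P$.
\end{definition}

Any distribution of the entries of $A$ is a linear encoding.

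\begin{definition}
A \emph{smooth algorithm} consists of an encoding, one owner for each entry of $B$ and of $AB$, and a finite sequence of words.
Each word is a real number sent from one prescribed processor to another.
Every word sent by $p$, and every entry of $AB$ owned by $p$, is a smooth function of $\theta_p$, the entries of $B$ owned by $p$, and the words that $p$ has received so far.
The output must be correct for all encoded $A$ and all $B$ in some nonempty open set.
\end{definition}

A program that performs boundedly many arithmetic operations and comparisons follows a single branch on some open set of inputs, so it is covered.
The update $C\mathrel{+}=AB$ is covered by fixing $C=0$.

We write $W$ for the total number of words, and measure the cost by the largest number of words that one processor sends.
This is at least $W/P$.
It is also a lower bound on the \emph{bandwidth cost} in the model of \cite{AlDaas25}, where the network is fully connected and a processor can send one word and receive one word per unit of time.
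If sends and receives are added instead, every entry of Table~\ref{tab:results} doubles.

\subsection{Fundamental Results}

\begin{lemma}
\label{lem:rank}
Let $\Lambda(t)$ be a smooth family of linear maps whose rank is constant near $t=0$.
If $\Lambda(0)\xi=0$, then $\Lambda'(0)\xi$ lies in the image of $\Lambda(0)$.
\end{lemma}
\begin{IEEEproof}
As the rank is constant, there is a smooth $\xi(t)$ with $\xi(0)=\xi$ and $\Lambda(t)\xi(t)=0$.
Differentiating gives $\Lambda'(0)\xi=-\Lambda(0)\xi'(0)$.
\end{IEEEproof}

The \emph{first} and \emph{last positions} of a nonzero vector are the smallest and largest indices of its nonzero entries.
By echelon form, the vectors of a $d$-dimensional subspace have exactly $d$ distinct first positions and exactly $d$ distinct last positions.
For a set $J$ of indices, $\Real^J$ denotes the vectors supported on $J$.

\section{Lower Bound Results}
\label{sec:lb}

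\subsection{Key Dimension Bound}

We begin with the inequality that produces the constant.
A subspace $\mathcal Z\subseteq\Real^{n_1\times n_2}$ is \emph{isotropic} for a space $L$ of symmetric matrices if $\tr(X^TSX')=0$ for all $S\in L$ and $X,X'\in\mathcal Z$.

\begin{lemma}
\label{lem:dim}
Let $L$ be a space of real symmetric $n_1\times n_1$ matrices whose ranges span a space of dimension $d$.
If $L$ has an isotropic subspace of codimension $a$ in $\Real^{n_1\times n_2}$, then
\[
\dim L\le \frac d2+\frac16\Big(d+\frac a{n_2}\Big)^2 .
\]
\end{lemma}
\begin{IEEEproof}
After an orthogonal change of basis, the matrices in $L$ vanish outside their leading $d\times d$ block.
Keeping only the first $d$ rows gives an isotropic subspace $\mathcal Z\subseteq\Real^{d\times n_2}$ of dimension $z\ge dn_2-a$.
Let $\mathcal Z_i\subseteq\Real^{n_2}$ consist of the $i$th rows of those $X\in\mathcal Z$ whose first $i-1$ rows vanish.
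Then $\sum_i\dim\mathcal Z_i=z$.
If $Q_i$ is the orthogonal projector onto $\mathcal Z_i$, then
\[
\sum_{i,j}\tr(Q_iQ_j)=\Big\|\sum_iQ_i\Big\|_F^2\ge\frac1{n_2}\Big(\tr\sum_iQ_i\Big)^2=\frac{z^2}{n_2}.
\]
Each term is at most $n_2$, and it is zero when $\mathcal Z_i\perp\mathcal Z_j$.
Hence at least $z^2/(2n_2^2)$ pairs $i\le j$ have $\mathcal Z_i\not\perp\mathcal Z_j$.

For such a pair, choose $X,X'\in\mathcal Z$ whose first nonzero rows have indices $i$ and $j$ and are not orthogonal.
In the equation $\tr(X^TSX')=0$, the unknown $S_{ij}=S_{ji}$ has a nonzero coefficient, and every other unknown $S_{i'j'}$ that occurs has $i'+j'>i+j$.
These equations are therefore independent.
With $t=\min(d,a/n_2)$ we obtain
\[
\dim L\le\frac{d(d+1)}2-\frac{(d-t)^2}2=\frac d2+\frac{(d+t)^2-(d-2t)^2}{6},
\]
which implies the claim.
\end{IEEEproof}

In the application, $L$ consists of perturbations of $A$ that one processor can cause by changing its stored numbers.
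That processor must send at least $dn_2$ words.
The main task is to show that the codimensions $a$ of all processors sum to at most about $W/2$.

\subsection{Reduction to a Linear Network}

It is convenient to regard the entries of $B$ as initial words sent to their owners by a source, and the entries of $AB$ as final words sent to a sink.
There are then
\[
V=W+2n_1n_2
\]
words, numbered $1,\dots,V$ in time order.
Let $\In_p$ and $\Out_p$ be the sets of words received and sent by processor $p$.
We identify $\Real^{n_1\times n_2}$ with $\Real^{n_1n_2}$ by stacking columns.

\begin{lemma}
\label{lem:linear}
One can restrict each $\theta_p$ to a submanifold $\Theta_p$, with $\sum_p\dim\Theta_p\ge D-V$, so that on $\prod_p\Theta_p$
\begin{equation}
\label{eq:transfer}
I_{n_2}\otimes A(\theta)=J_{\rm out}\,G(\theta)\,J_{\rm in},
\qquad G(\theta)=\Big(I-\sum_p\Gamma_p(\theta_p)\Big)^{-1}.
\end{equation}
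Here $J_{\rm in}$ and $J_{\rm out}$ are constant, and $\Gamma_p$ is a smooth, strictly lower triangular $V\times V$ matrix supported on $\Out_p\times\In_p$.
\end{lemma}
\begin{IEEEproof}
Fix an admissible input $B_*$ and start with a product of open balls $\Theta_p$.
We make the words constant at $B=B_*$, one at a time.
Suppose that all words before $e$ are constant on $\prod_p\Theta_p$, and that $p$ sends $e$.
Then word $e$ is a smooth function on $\Theta_p$ alone.
If its differential vanishes identically, it is constant.
Otherwise, replace $\Theta_p$ by a small connected piece of a level hypersurface through a point where the differential is nonzero.
Each word lowers the total dimension by at most one.

Now let $(\Gamma_p)_{ef}$ be the partial derivative, at $B=B_*$, of the function defining word $e\in\Out_p$ with respect to the earlier word $f\in\In_p$.
The received words are constant, so it depends only on $\theta_p$.
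Let $J_{\rm in}$ insert the words of the source and let $J_{\rm out}$ select those of the sink.
By the chain rule, the Jacobian of the words with respect to $B$ is $GJ_{\rm in}$.
The Jacobian of $AB$ is $I_{n_2}\otimes A$, which gives \eqref{eq:transfer}.
\end{IEEEproof}

Note that $G$ is unit lower triangular.
Using a chart, we regard $\Theta_p$ as an open subset of a vector space $\cT_p$ of dimension at most $M$.
For $\xi\in\cT_p$, let $\Gamma_\xi$ and $A_\xi$ be the derivatives of $\Gamma_p$ and $A$ in direction $\xi$.
The map $\xi\mapsto A_\xi$ is injective because the encoding is a diffeomorphism, and
\begin{equation}
\label{eq:first}
I_{n_2}\otimes A_\xi=J_{\rm out}\,G\,\Gamma_\xi\,G\,J_{\rm in}.
\end{equation}
Suppose that the columns and the rows of some of the matrices $A_\xi$, $\xi\in\cT_p$, span spaces of dimensions $d$ and $d'$.
The support of $\Gamma_\xi$ in \eqref{eq:first} shows that
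\begin{equation}
\label{eq:inout}
n_2d\le|\Out_p|,\qquad n_2d'\le|\In_p|.
\end{equation}

\subsection{Reciprocity}

A \emph{signal} is a pair $s=(u,v)\in\Real^V\times\Real^V$.
One should think of $v$ as the values of the words and of $u$ as their influence on some measured quantity.
A \emph{port} of processor $p$ is a pair $\pi=(r,w)\in\Real^{\In_p}\times\Real^{\Out_p}$.
It describes a combination $r$ of incoming words to be read and a perturbation $w$ to be written into outgoing words.
For $x\in\Real^{n_1n_2}$, a port $\pi$, signals $s=(u,v)$ and $s'=(u',v')$, and $\xi\in\cT_p$, define
\begin{align*}
s(x)&=(G^TJ_{\rm out}^Tx,\;GJ_{\rm in}x), & s(\pi)&=(G^Tr,\;Gw), & [\pi,s]&=r^Tv-u^Tw,\\
\Pi_\xi s&=(\Gamma_\xi^Tu,\;\Gamma_\xi v), & \beta_\xi(s,s')&=u^T\Gamma_\xi v'.
\end{align*}
Thus $\Pi_\xi s$ is a port of $p$.
We will use three identities:
\begin{align}
[\Pi_\xi s,s']&=\beta_\xi(s,s')-\beta_\xi(s',s),\label{eq:skew}\\
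\beta_\xi(s(x),s(x'))&=x^T(I_{n_2}\otimes A_\xi)x',\label{eq:form}\\
\partial_\zeta\, s(x)&=s\big(\Pi_\zeta s(x)\big)\qquad(\zeta\in\cT_q).\label{eq:probe}
\end{align}
The first is immediate, the second is \eqref{eq:first}, and the third follows from $\partial_\zeta G=G\Gamma_\zeta G$.
By \eqref{eq:probe}, perturbing a processor's stored numbers has the same effect as attaching a probe to one of its ports.
We now choose a family of ports that can all be probed in this way.

For $\theta$ and two vectors $x_0,x_1\in\Real^{n_1n_2}$, consider the linear maps
\[
\Lambda_p\xi=\big(\Pi_\xi s(x_0),\;\Pi_\xi s(x_1)\big),\qquad\xi\in\cT_p .
\]
Fix $(\theta,x_0,x_1)$ maximizing $\sum_p\operatorname{rank}\Lambda_p$.
Rank is lower semicontinuous, so every $\Lambda_p$ has constant rank near this point.
At this point define
\begin{align*}
\cT_p'&=\ker\Lambda_p,\qquad L_p=\{A_\xi:\xi\in\cT_p'\},\\
\cD_p&=\{\pi:\ (\pi,0)\text{ and }(0,\pi)\text{ both lie in the image of }\Lambda_p\},\\
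\cS_p&=\operatorname{span}\big(\{s(x):x\in\Real^{n_1n_2}\}\cup\{s(\pi):\pi\in\cD_q,\ q\ne p\}\big).
\end{align*}
Since $\operatorname{rank}\Lambda_p\le2(|\In_p|+|\Out_p|)$, Lemma~\ref{lem:linear} gives
\begin{equation}
\label{eq:total}
\sum_p\dim L_p\ge D-5V,\qquad\dim L_p\le M.
\end{equation}

\begin{lemma}
\label{lem:closed}
If $\xi\in\cT_p'$ and $s\in\cS_p$, then $\Pi_\xi s\in\cD_p$.
\end{lemma}
\begin{IEEEproof}
We apply Lemma~\ref{lem:rank} to $\Lambda_p$ along several curves.
Moving $x_0$ or $x_1$ in direction $x$ shows that $(\Pi_\xi s(x),0)$ and $(0,\Pi_\xi s(x))$ lie in the image of $\Lambda_p$.

Next let $\pi\in\cD_q$ with $q\neq p$.
Choose $\zeta\in\cT_q$ with $\Lambda_q\zeta=(\pi,0)$, and move $\theta_q$ in direction $\zeta$.
This does not change $\Gamma_\xi$.
By \eqref{eq:probe}, the derivative of $\Lambda_p\xi$ is $(\Pi_\xi s(\pi),0)$, which therefore lies in the image.
Choosing $\Lambda_q\zeta=(0,\pi)$ gives $(0,\Pi_\xi s(\pi))$ in the same way.
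\end{IEEEproof}

So far we have not used symmetry.
In the next two lemmas, $A(\theta)$ is symmetric for all $\theta$.

\begin{lemma}[Reciprocity]
\label{lem:recip}
Each processor $p$ has a space of ports $\cD_p^+$ whose annihilator
$\cS_p^+=\{s:[\pi,s]=0\text{ for all }\pi\in\cD_p^+\}$
has the following properties.
\begin{enumerate}
\item It contains $s(x)$ for every $x$.
\item It contains $s(\pi)$ for every $\pi\in\cD_q^+$ with $q\ne p$.
\item For every $\xi\in\cT_p'$, the form $\beta_\xi$ is symmetric on $\cS_p^+$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We first show that
\begin{equation}
\label{eq:orth}
[\pi,s]=0\qquad\text{for all }\pi\in\cD_p,\ s\in\cS_p .
\end{equation}
Choose $\xi\in\cT_p$ with $\Lambda_p\xi=(\pi,0)$.
By \eqref{eq:skew}, \eqref{eq:form} and the symmetry of $A_\xi$, we have $[\Pi_\xi s(x_0),s(x)]=0$ for every $x$ and every $\theta$.
At the chosen point this says $[\pi,s(x)]=0$.
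For $\pi'\in\cD_q$ with $q\ne p$, choose $\zeta\in\cT_q$ with $\Lambda_q\zeta=(0,\pi')$.
By \eqref{eq:probe}, $\partial_\zeta s(x_0)=0$ and $\partial_\zeta s(x_1)=s(\pi')$.
Differentiating $[\Pi_\xi s(x_0),s(x_1)]=0$ in direction $\zeta$ gives $[\pi,s(\pi')]=0$.
This proves \eqref{eq:orth}.

We enlarge $\cD_p$ by the perturbations that no signal in $\cS_p$ can detect:
\[
\mathcal N_p=\{w\in\Real^{\Out_p}:u^Tw=0\text{ for all }(u,v)\in\cS_p\},\qquad
\cD_p^+=\cD_p+(\{0\}\times\mathcal N_p).
\]
By \eqref{eq:orth}, $\cS_p\subseteq\cS_p^+$, which gives the first property.

For the second, let $\pi=(r,w)\in\cD_p^+$ and $\pi'=(r',w')\in\cD_q^+$.
The expression
\[
[\pi,s(\pi')]=r^TGw'-r'^TGw
\]
is bilinear and changes sign when $\pi$ and $\pi'$ are exchanged.
It vanishes if $\pi'\in\cD_q$, because then $s(\pi')\in\cS_p\subseteq\cS_p^+$.
By exchange it vanishes if $\pi\in\cD_p$.
It also vanishes if $r=r'=0$.
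By bilinearity it always vanishes.

For the third, let $s=(u,v)\in\cS_p^+$.
Since $u\perp\mathcal N_p$, some $\bar s\in\cS_p$ has a first component that agrees with $u$ on $\Out_p$.
Hence $\beta_\xi(s,\cdot)=\beta_\xi(\bar s,\cdot)$.
Moreover $\Pi_\xi\bar s\in\cD_p$ by Lemma~\ref{lem:closed}, so \eqref{eq:skew} gives $\beta_\xi(\bar s,\cdot)=\beta_\xi(\cdot,\bar s)$ on $\cS_p^+$.
Given $s'\in\cS_p^+$, choose $\bar s'$ in the same way.
Then
\[
\beta_\xi(s,s')=\beta_\xi(\bar s,s')=\beta_\xi(s',\bar s)=\beta_\xi(\bar s',\bar s)=\beta_\xi(\bar s,\bar s').
\]
Exchanging $s$ and $s'$ gives $\beta_\xi(s',s)=\beta_\xi(\bar s',\bar s)$, which is the same number.
\end{IEEEproof}

We now combine reciprocity with the time order of the words.

\begin{lemma}
\label{lem:half}
Let $a_p$ be the smallest codimension of an isotropic subspace for $L_p$.
Then $\sum_pa_p\le V/2$.
\end{lemma}
\begin{IEEEproof}
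Call a word $e$ \emph{early} if it is received by a processor $q$ and some $(r,w)\in\cD_q^+$ satisfies two conditions: the last position of $r$ is $e$, and $w_f=0$ for all $f\le e$.
Let $i_p$ be the number of early words that $p$ receives.
Let $o_p$ be the number of words that $p$ sends and that are not early.
Each word is counted at most once, so $\sum_p(i_p+o_p)\le V$.
It suffices to show that $a_p\le o_p$ and $a_p\le i_p$.

Both proofs use the following observation.
Suppose that, for $e$ in some set of words, we have signals $s^e=(u^e,v^e)\in\cS_p^+$ with
\begin{equation}
\label{eq:support}
u^e_f=0\quad(f\in\Out_p,\ f>e),\qquad v^e_f=0\quad(f\in\In_p,\ f<e).
\end{equation}
Let $\xi\in\cT_p'$.
A nonzero term $u^e_f(\Gamma_\xi)_{ff'}v^{e'}_{f'}$ requires $e'\le f'<f\le e$.
So $\beta_\xi(s^e,s^{e'})=0$ when $e\le e'$.
By symmetry, $\beta_\xi$ vanishes on the whole span of the $s^e$.

\emph{Proof that $a_p\le o_p$.}
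For each early $e\in\Out_p$, take a port $\pi$ of its receiver that shows $e$ to be early, and put $s^e=s(\pi)$.
This signal lies in $\cS_p^+$ by Lemma~\ref{lem:recip}.
Since $G$ is unit lower triangular, it satisfies \eqref{eq:support}, and $u^e_e\ne0$.
The restrictions of the $u^e$ to $\Out_p$ have distinct last positions, so their span has codimension $o_p$ in $\Real^{\Out_p}$.
Let $\mathcal Z$ consist of those $x$ for which the first component of $s(x)$, restricted to $\Out_p$, lies in this span.
Its codimension is at most $o_p$.

For $x,x'\in\mathcal Z$, let $\tilde s,\tilde s'$ be the combinations of the $s^e$ whose first components agree on $\Out_p$ with those of $s(x),s(x')$.
The form $\beta_\xi$ depends on its first argument only through these entries, and it is symmetric on $\cS_p^+$.
Therefore
\[
\beta_\xi(s(x),s(x'))=\beta_\xi(\tilde s,s(x'))=\beta_\xi(s(x'),\tilde s)=\beta_\xi(\tilde s',\tilde s)=0.
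\]
By \eqref{eq:form}, $\mathcal Z$ is isotropic for $L_p$.

\emph{Proof that $a_p\le i_p$.}
Let $e\in\In_p$ be a word that is not early.
We claim that some $s^e\in\cS_p^+$ satisfies \eqref{eq:support} and has $v^e_e\neq0$.
Otherwise the functional $v_e$ would agree on $\cS_p^+$ with a linear combination of the functionals $v_f$ ($f\in\In_p$, $f<e$) and $u_f$ ($f\in\Out_p$, $f>e$).
Their difference has the form $[\pi,\cdot]$ for a port $\pi$ that annihilates $\cS_p^+$.
The pairing is nondegenerate, so $\pi\in\cD_p^+$.
This port shows that $e$ is early, a contradiction.

The restrictions of the $v^e$ to $\In_p$ have distinct first positions, so their span has codimension $i_p$ in $\Real^{\In_p}$.
Let $\mathcal Z$ now consist of those $x$ for which the second component of $s(x)$, restricted to $\In_p$, lies in this span.
Its codimension is at most $i_p$.
The form $\beta_\xi$ depends on its second argument only through these entries.
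The preceding calculation, with the roles of the two arguments exchanged, shows that $\mathcal Z$ is isotropic.
\end{IEEEproof}

\subsection{Communication Lower Bounds}

\begin{theorem}
\label{thm:lb}
For all $n_1,n_2$ and $P$, every smooth algorithm with local storage $M$ sends in total
\[
W\ \ge\ \frac{n_1^2n_2}{\sqrt{\kappa M}+11n_2}-2n_1n_2
\]
words, where
\[
\kappa=\begin{cases}
3/2&\text{for symmetric $A$ and any encoding,}\\
1&\text{for nonsymmetric $A$ and any encoding,}\\
1/2&\text{for symmetric $A$ and a linear encoding,}\\
1/4&\text{for nonsymmetric $A$ and a linear encoding.}
\end{cases}
\]
\end{theorem}
\begin{IEEEproof}
In each case we show that $n_1^2\le V(\sqrt{\kappa M}/n_2+11)$.
We repeatedly use $\min(M,t^2)\le t\sqrt M$ for $t\geq 0$.
Let $d_p$ and $d_p'$ be the dimensions spanned by the columns and by the rows of the matrices in $L_p$.

\emph{Case 1 (symmetric, any encoding).}
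Lemma~\ref{lem:dim} and $\dim L_p\le M$ give
\[
\dim L_p\le\frac{d_p}2+\sqrt{\frac M6}\Big(d_p+\frac{a_p}{n_2}\Big).
\]
We have $\sum_pd_p\le V/n_2$ by \eqref{eq:inout} and $\sum_pa_p\le V/2$ by Lemma~\ref{lem:half}.
Summing and using \eqref{eq:total},
\[
\frac{n_1^2}2-5V\le\frac V2+\sqrt{\frac M6}\cdot\frac{3V}{2n_2}.
\]
This is the required inequality with $\kappa=3/2$.

\emph{Case 2 (nonsymmetric, any encoding).}
By \eqref{eq:inout} and the injectivity of $\xi\mapsto A_\xi$,
\[
\dim\cT_p\le\min\Big(M,\frac{|\In_p|\,|\Out_p|}{n_2^2}\Big)\le\sqrt M\,\frac{|\In_p|+|\Out_p|}{2n_2}.
\]
Summing gives $n_1^2-V\le V\sqrt M/n_2$.

\emph{Cases 3 and 4 (linear encoding).}
Here $A_\xi$, for $\xi\in\cT_p$, does not depend on $\theta_q$ when $q\ne p$.
Let $\pi=(r,w)\in\cD_p$ and $\pi'=(r',w')\in\cD_q$.
Choose $\xi,\zeta$ with $\Lambda_p\xi=(\pi,0)$ and $\Lambda_q\zeta=(0,\pi')$.
Differentiating \eqref{eq:form} at $(x,x')=(x_0,x_1)$ in direction $\zeta$ gives $r^TGw'=0$.
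If a word $e$ were both the last position of $r$ and the first position of $w'$, this product would be $r_ew'_e\neq0$.
The sender and receiver of a word are distinct, so no word plays both roles.

By Lemma~\ref{lem:closed}, $\cD_p$ contains $(r,w)=\Pi_\xi s(x)$ for all $\xi\in\cT_p'$ and all $x$.
For these ports, \eqref{eq:first} gives
\[
(GJ_{\rm in})^Tr=(I_{n_2}\otimes A_\xi^T)x,\qquad J_{\rm out}Gw=(I_{n_2}\otimes A_\xi)x .
\]
Thus the vectors $r$ from $\cD_p$ have at least $n_2d_p'$ last positions, and the vectors $w$ have at least $n_2d_p$ first positions.
Hence $\sum_p(d_p+d_p')\le V/n_2$.

For symmetric $A$ we have $d_p'=d_p$ and $\dim L_p\le d_p/2+d_p\sqrt{M/2}$.
Then \eqref{eq:total} gives $n_1^2/2-5V\le V/4+\sqrt{M/2}\,V/(2n_2)$.
For nonsymmetric $A$ we have $\dim L_p\le\sqrt M(d_p+d_p')/2$, which gives $n_1^2-5V\le\sqrt M\,V/(2n_2)$.
\end{IEEEproof}

Substituting $M=(1+o(1))D/P$ and dividing by $P$ gives the constants of Table~\ref{tab:results}.

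\begin{corollary}
\label{cor:lb}
Let $P\to\infty$ and $n_2=o(n_1/\sqrt P)$.
In every smooth algorithm with a balanced encoding, some processor sends at least $(\mu-o(1))n_1n_2/\sqrt P$ words.
Here $\mu=2/\sqrt3$ for symmetric $A$ and $\mu=1$ for nonsymmetric $A$.
If the encoding is linear, then $\mu=2$ in both cases.
\end{corollary}

\section{Triangle Block Factorizations}
\label{sec:factor}

The estimate in Lemma~\ref{lem:dim} is sharp when $d=2t$.
A processor should then store a $t\times t$ symmetric block together with a $t\times t$ nonsymmetric block.
In this section we construct an encoding of that shape.
All norms are Frobenius norms unless marked otherwise.

\subsection{Partition by Lines of an Affine Plane}

Let $c$ be a prime power.
The plane $\mathbb F_c^2$ has $c(c+1)$ lines, and two distinct points lie on exactly one of them.
The lines fall into parallel classes $\ell=0,\dots,c$, each of which partitions the plane.
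Place the indices $1,\dots,N$ at points of the plane, allowing several indices at a point.
Let $R_\lambda$ be the set of indices placed on the line $\lambda$, and let $b=\max_\lambda|R_\lambda|$.

If $c^2$ divides $N$, an even placement gives $b=N/c$.
More generally, if $N/(c\log c)\to\infty$, there is a placement with
\begin{equation}
\label{eq:b}
b=(1+o(1))N/c .
\end{equation}
Indeed, place the indices independently and uniformly.
For $0<\delta\le1$, the Chernoff bound gives $\Pr[|R_\lambda|>(1+\delta)N/c]\le\exp(-\delta^2N/(3c))$, and there are only $c(c+1)$ lines.

Assign a matrix position $(i,j)$ to the line through the points of $i$ and $j$.
If these points coincide, use the line of class $0$ through that point.
For an $N\times N$ matrix $E$, let $E_\ell$ keep the entries assigned to lines of class $\ell$ and set the others to zero.
Then $E=\sum_\ell E_\ell$, and $E_\ell$ is block diagonal with respect to the sets $R_\lambda$ of class $\ell$.
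If $E$ is symmetric, so is each $E_\ell$.

\subsection{Existence of the Factorization}

Fix $1\le h\le c+1$.
Split the classes into $g=\lceil(c+1)/h\rceil$ intervals of length at most $h$, which we call \emph{chains}.
For a chain $K$, let $F_K$ be the product of the matrices $I+E_j$ over $j\in K$, with later classes on the left.
For $\ell\in K$, let $F_{<\ell}$ be the same product over $j\in K$ with $j<\ell$.
For an arbitrary $E$ and a symmetric $S$, put
\[
\mathcal F(E)=\sum_K(F_K-I),\qquad
\mathcal H_E(S)=\sum_{\ell=0}^cF_{<\ell}^T\,S_\ell\,F_{<\ell}.
\]

\begin{lemma}
\label{lem:factor}
Let $A'$ and $A''$ be $N\times N$ matrices of norm less than $1/(16h)$, with $A''$ symmetric.
There are unique matrices $E$ and $S=S^T$ of norm at most $1/(8h)$ with
\[
\mathcal F(E)=A',\qquad\mathcal H_E(S)=A''.
\]
They depend smoothly on $(A',A'')$, and they are the fixed points of iterations that contract by factors $1/4$ and $1/2$.
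\end{lemma}
\begin{IEEEproof}
Write $|E|_K=\sum_{\ell\in K}\|E_\ell\|$.
The $E_\ell$ have disjoint supports, so the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:cs}
|E|_K\le\sqrt h\,\|E\|,\qquad\sum_K|E|_K|\Delta|_K\le h\|E\|\,\|\Delta\|
\end{equation}
for all $E$ and $\Delta$.
Let $\|E\|\le1/(8h)$, so that $|E|_K\le1/8$.
We use $e^t-1\le2t$ for $0\le t\le1/4$.

The map $\mathcal Q(E)=\mathcal F(E)-E$ is the sum of all ordered products of two or more matrices $E_\ell$ from one chain.
Its derivative in direction $\Delta$ has norm at most
\[
\sum_K\big(e^{|E|_K}-1\big)|\Delta|_K\le2h\|E\|\,\|\Delta\|\le\tfrac14\|\Delta\|.
\]
Since $\mathcal Q(0)=0$, the map $E\mapsto A'-\mathcal Q(E)$ is a contraction of the ball of radius $1/(8h)$ into its interior.
Its unique fixed point solves $\mathcal F(E)=A'$.
The derivative of $\mathcal F$ is invertible there, so the fixed point is a smooth function of $A'$.

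For $\ell\in K$ we have $\|F_{<\ell}-I\|_2\le e^{|E|_K}-1$.
Therefore
\[
\|\mathcal H_E(S)-S\|\le\sum_K\big(e^{2|E|_K}-1\big)|S|_K\le4h\|E\|\,\|S\|\le\tfrac12\|S\|.
\]
So the linear map $\mathcal H_E$ is invertible on symmetric matrices.
The solution $S=\mathcal H_E^{-1}(A'')$ is smooth in the data, has norm at most $2\|A''\|$, and is the fixed point of $S\mapsto A''+S-\mathcal H_E(S)$.
\end{IEEEproof}

\subsection{Encodings for Parallel Algorithms}

Fix any $\rho>0$ and put $\sigma=16h\rho$.
We encode all matrices with $\|A\|<\rho$.

For nonsymmetric $A$, take $N=n_1$ and store the solution $E$ of $\sigma\mathcal F(E)=A$.

For symmetric $A$, take $N=\lceil n_1/3\rceil$ and pad $A$ with at most two zero rows and columns.
Partition it into $N\times N$ blocks $A_{\tau,\tau'}$ with $\tau,\tau'\in\mathbb Z_3$.
For each $\tau\in\mathbb Z_3$, store the solutions $E^{(\tau)}$ and $S^{(\tau)}$ of
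\begin{equation}
\label{eq:encode}
\sigma\mathcal F(E^{(\tau)})=A_{\tau+1,\tau},\qquad
\sigma\mathcal H_{E^{(\tau)}}(S^{(\tau)})=A_{\tau,\tau}.
\end{equation}
If $3$ divides $n_1$, this is exactly $3N^2+3N(N+1)/2=n_1(n_1+1)/2$ numbers.

Padding adds no stored numbers.
The map $\mathcal Q$ preserves zero rows and zero columns, so $E^{(\tau)}$ vanishes in the padded rows and columns of $A_{\tau+1,\tau}$.
If column $j$ of $E$ is zero, then every $F_{<\ell}$ fixes the $j$th unit vector.
In that case $\mathcal H_E$ and its inverse preserve the symmetric matrices whose $j$th column is zero.
Hence $S^{(\tau)}$ also vanishes in its padded rows and columns.

In both cases we have a smooth map into $\Real^D$ with a polynomial left inverse.
It is thus a diffeomorphism onto an open set, as the model requires.

One step of either iteration in Lemma~\ref{lem:factor} takes $O(c)$ products of an $N\times N$ matrix with a block diagonal matrix; for $\mathcal H_E$, use Horner's rule along each chain.
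Under \eqref{eq:b} this is $O(cN^2b)=O(n_1^3)$ operations.
After $O(\log(1/\eta))$ steps, the stored numbers represent a matrix within $\eta\rho$ of $A$.

\section{Communication Optimal Parallel Algorithms}
\label{sec:alg}

\subsection{Data Distribution and Algorithms}

For symmetric $A$ we use $P=3c(c+1)$ processors, indexed by pairs $(\tau,\lambda)$ of an element of $\mathbb Z_3$ and a line.
Processor $(\tau,\lambda)$ stores the entries of $E^{(\tau)}$ and of the lower triangle of $S^{(\tau)}$ that are assigned to $\lambda$.
Split $B$ and $C$ into row blocks $B_\tau$ and $C_\tau$.
Each index $i\le N$ has an owner, which holds row $i$ of all six blocks.
No processor owns more than $\lceil N/P\rceil$ indices.

In Algorithm~\ref{alg:symm}, to \emph{move a matrix to $(\tau,\ell)$} means to send its $i$th row, for each $i$, to the unique processor $(\tau,\lambda)$ with $\lambda$ in class $\ell$ and $i\in R_\lambda$.
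Multiplication by a matrix of class $\ell$ is then local.

\begin{algorithm}
\caption{Encoded 2D SYMM}
\label{alg:symm}
\begin{algorithmic}[1]
\Require $E^{(\tau)}$ and $S^{(\tau)}$ satisfy \eqref{eq:encode}.
\Ensure $C\mathrel{+}=AB$
\ForAll{$\tau\in\mathbb Z_3$ and all chains $K$, concurrently}
  \State $Z=B_\tau$
  \For{$\ell\in K$ in increasing order} \Comment{Forward pass}
    \State Move $Z$ to $(\tau,\ell)$
    \State $T_\ell=S^{(\tau)}_\ell Z$ \Comment{Kept locally}
    \State $Z=Z+E^{(\tau)}_\ell Z$
  \EndFor
  \State Move $Z$ to the owners; $C_{\tau+1}\mathrel{+}=\sigma(Z-B_\tau)$ \label{line:fwd}
  \State $Y=B_{\tau+1}$
  \For{$\ell\in K$ in decreasing order} \Comment{Backward pass}
    \State Move $Y$ to $(\tau,\ell)$
    \State $Y=Y+(E^{(\tau)}_\ell)^TY+T_\ell$
  \EndFor
  \State Move $Y$ to the owners; $C_\tau\mathrel{+}=\sigma(Y-B_{\tau+1})$ \label{line:bwd}
\EndFor
\end{algorithmic}
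\end{algorithm}

\begin{lemma}
Algorithm~\ref{alg:symm} adds exactly $AB$ to $C$.
\end{lemma}
\begin{IEEEproof}
Fix $\tau$ and $K$.
The forward pass gives $T_\ell=S^{(\tau)}_\ell F_{<\ell}B_\tau$ and ends with $Z=F_KB_\tau$.
The backward pass ends with
\[
Y=F_K^TB_{\tau+1}+\sum_{\ell\in K}F_{<\ell}^TT_\ell .
\]
Sum over the chains and use \eqref{eq:encode}.
Line~\ref{line:fwd} adds $A_{\tau+1,\tau}B_\tau$ to $C_{\tau+1}$, and line~\ref{line:bwd} adds $A_{\tau+1,\tau}^TB_{\tau+1}+A_{\tau,\tau}B_\tau$ to $C_\tau$.
As $\tau$ ranges over $\mathbb Z_3$, each of the nine blocks of $A$ is applied once.
\end{IEEEproof}

For nonsymmetric $A$ we use $P=c(c+1)$ processors, one for each line.
Each chain runs only the forward pass, starting from $Z=B$ and omitting $T_\ell$, and the owners add $\sigma(Z-B)$ to $C$.
The total added is $\sigma\mathcal F(E)B=AB$.

\subsection{Cost Analysis}

\paragraph{Computation Cost}
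For each column of $B$, a processor in Algorithm~\ref{alg:symm} performs three matrix-vector products of order at most $b$.
Including its work as an owner, this is $6b^2+O(b+g\lceil N/P\rceil)$ operations per column.
For the nonsymmetric algorithm the leading term is $2b^2$.

\paragraph{Communication Cost}
In each pass, a processor receives at most $b$ rows and sends at most $b$ rows.
As an owner, it sends two rows and receives two rows for each owned index and each pair $(\tau,K)$.
Per column it therefore sends at most $\omega$ words and receives at most $\omega$ words, where
\begin{equation}
\label{eq:words}
\omega=2b+6g\lceil N/P\rceil\quad\text{(symmetric)},\qquad
\omega=b+g\lceil N/P\rceil\quad\text{(nonsymmetric)}.
\end{equation}

The classes of a chain act one after another, so we pipeline the columns to bound the bandwidth cost.
A column needs at most $2h+2$ rounds of moves, and we start one new column in each round.
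Each move is then performed for at most one column per round, so a processor sends and receives at most $\omega$ words per round.
By K\H{o}nig's theorem, the edges of a bipartite multigraph of maximum degree $\omega$ split into $\omega$ matchings.
A round thus takes at most $\omega$ units of time, and the bandwidth cost is at most
\begin{equation}
\label{eq:band}
(n_2+2h+1)\,\omega .
\end{equation}

\paragraph{Memory Requirement}
A processor stores at most $b^2+b(b+1)/2$ numbers of the encoding in the symmetric case, and at most $b^2$ in the nonsymmetric case.
It needs $O(\omega n_2)$ further words for the narrow matrices.

\paragraph{Precision of the Words}
The saving does not come from packing several numbers into one long word.
Suppose that every transmitted word suffers a relative error of at most $\eta\le1/h$.
By \eqref{eq:cs}, $|E|_K\le1/8$ and $|S|_K\le1/8$.
So all intermediate matrices have norm $O(\|B\|)$, and an error is amplified by $O(1)$ within its chain.
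There are $O(gh)=O(c)$ moves, and the results are multiplied by $\sigma$.
The error in $AB$ is therefore $O(ch\,\eta\rho\|B\|)=O(P\eta\rho\|B\|)$.
Relative to $\rho\|B\|$, this is a loss of $O(\log P)$ bits.

\subsection{Optimality of the Algorithms}

\begin{theorem}
\label{thm:main}
Let $P\to\infty$ and $n_2+\log P=o(n_1/\sqrt P)$.
Among smooth algorithms with balanced encodings, the optimal number of words sent per processor is
\[
\Big(\frac2{\sqrt3}+o(1)\Big)\frac{n_1n_2}{\sqrt P}\quad\text{for symmetric $A$},\qquad
(1+o(1))\frac{n_1n_2}{\sqrt P}\quad\text{for nonsymmetric $A$}.
\]
For any prescribed $\rho$, these costs are attained by algorithms that are correct for all $\|A\|_F<\rho$ and all $B$.
They use $(2+o(1))n_1^2n_2/P$ operations and $(1+o(1))D/P$ words of memory per processor.
If also $n_2\to\infty$ and $n_1\ge P$, the same expressions give the optimal bandwidth cost.

Among smooth algorithms with balanced linear encodings, the optimal number of words sent per processor is $(2+o(1))n_1n_2/\sqrt P$ in both cases.
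\end{theorem}
\begin{IEEEproof}
The lower bounds are Corollary~\ref{cor:lb}.

For symmetric $A$, let $c$ be the largest prime with $3c(c+1)\le P$, and leave the other processors idle.
The prime number theorem gives $c=(1+o(1))\sqrt{P/3}$.
The hypothesis on $\log P$ allows us to use \eqref{eq:b}, so
\[
b=(1+o(1))\frac{n_1}{\sqrt{3P}} .
\]
Take $h=c+1$, so that $g=1$.
Then $\lceil N/P\rceil=o(b)$, and \eqref{eq:words} gives $\omega=(2/\sqrt3+o(1))n_1/\sqrt P$.
The local storage is $(3/2+o(1))b^2=(1+o(1))D/P$, and the workspace $O(bn_2)$ is $o(b^2)$.
The operation count is $(6+o(1))b^2n_2=(2+o(1))n_1^2n_2/P$.

For nonsymmetric $A$, let $c$ be the largest prime with $c(c+1)\le P$.
Then $b=(1+o(1))n_1/\sqrt P$, and the same calculation applies.

For the bandwidth cost, take instead $h=\min(c+1,\lceil\sqrt{n_2}\rceil)$.
Then $h\to\infty$ and $h=o(n_2)$.
Since $n_1\ge P$, we have $g\lceil N/P\rceil=O(b/h)=o(b)$.
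The leading terms above are unchanged, and \eqref{eq:band} equals $(1+o(1))n_2\omega$.

For linear encodings, use the triangle block distribution of \cite{AlDaas25} with the placement and the value of $c$ from the nonsymmetric case.
The processor of each line stores the entries of $A$ assigned to it, keeping only the lower triangle if $A$ is symmetric.
Relay each row of $B$ through the $c+1$ processors that need it, and accumulate each row of $AB$ through the same processors.
Each processor sends at most $2b+\lceil n_1/(c(c+1))\rceil=(2+o(1))n_1/\sqrt P$ words per column.
\end{IEEEproof}

\section{Conclusion}

We have determined the leading communication cost of multiplying a stored matrix by a tall and skinny matrix, over all smooth algorithms that start from one balanced encoded copy.
The cost of the known 2D algorithms is optimal whenever the entries of the matrix, or linear combinations of them, are what is stored.
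A nonlinear encoding lowers it by a factor of $\sqrt3$ for symmetric matrices and by a factor of $2$ for nonsymmetric ones, and no encoding does better.
This also changes the value of symmetry.
For equal local storage $M$, the optimal total volumes are $\sqrt{2/3}\,n_1^2n_2/\sqrt M$ and $n_1^2n_2/\sqrt M$ to leading order.
Symmetry is thus worth a factor of $\sqrt{3/2}$, compared with $\sqrt2$ under linear encodings.

Our results do not cover the 3D regime, redundant encodings or sequential machines, and we have not optimized latency.
We have also not implemented the algorithms.
Their practical range depends on how cheaply the encoding can be computed, and a direct elimination method for it would be of particular interest.

\end{document}
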